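# Stop Feedback on the Energy Harvesting AWGN Channel: A Backoff of Order $\ell^{1/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-length codes, with common randomness, for an AWGN channel whose transmitter harvests energy into an infinite, initially empty buffer. The arrivals are i.i.d. with positive mean and finite third moment, and the encoder sees them causally. Fix an error probability $\varepsilon\in(0,1)$, and let $\ell$ be the average blocklength and $C$ the capacity. If the receiver only signals when to stop, the largest message size is $C\ell/(1-\varepsilon)-\Theta(\ell^{1/6})$ nats. With full output feedback the backoff is $O(\log \ell)$. The case of constant arrivals determines the order of the stop-feedback backoff under a nested maximal power constraint with unlimited decoding times.

## I. Introduction

An energy harvesting (EH) transmitter can only spend energy that it has already collected. With an infinite buffer this does not reduce the capacity of the AWGN channel [2], [3], so its effect must be sought in the lower order terms.

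For fixed blocklength $n$, Fong, Tan and Yang [4] achieved a backoff of $O(\sqrt{n\log n})$ nats. Shenoy and Sharma [1] and Fong, Tan and Özgür [5] gave achievability and converse bounds which show that the order is $\sqrt n$ when $\varepsilon<1/2$. Further achievable rates are in [6].

Without energy harvesting, a single acknowledgement removes the square root term. Polyanskiy, Poor and Verdú [7] proved that a discrete memoryless channel carries $C\ell/(1-\varepsilon)-O(\log\ell)$ nats in average length $\ell$ if the receiver can tell the transmitter when to stop. Full feedback gains at most a further $O(\log \ell)$. Truong and Tan [8] obtained the stop-feedback result for the AWGN channel under an expected power constraint (see [11, (16)–(17)]). The logarithmic term is studied in [9], [10]. On broadcast channels, stop feedback can leave a square root term [12].

It is natural to ask whether an acknowledgement also removes the backoff of an EH channel. The closest work known to us is by Yavas, Kostina and Effros [11], who impose a maximal power constraint at every decoding time. When every slot is a decoding time, this is an EH channel with constant arrivals. With unlimited decoding times they achieve a backoff of $O(\sqrt\ell)$ [11, Theorem 4], while the available converse does not exclude a bounded one.

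### A. Main Contributions

For i.i.d. arrivals with a finite third moment and fixed $\varepsilon$, we show that the stop-feedback backoff of the infinite-buffer EH-AWGN channel has order exactly $\ell^{1/6}$. The converse holds even if the receiver sees the arrivals causally and the energy constraint is enforced only at the stopping time. It therefore covers the model of [11] and improves both bounds there. We also show that full feedback reduces the backoff to $O(\log\ell)$, so the two kinds of feedback differ polynomially.

The exponent has a simple heuristic explanation. Channel noise makes the stopping time uncertain to the encoder by about $\sqrt\ell$ slots. Suppose it keeps the buffer at a level of order $b$ throughout this window. The energy left over at the stop wastes order $b$ nats. On the other hand, a Gaussian codeword moves the buffer by $b$ in about $b^2$ slots, so confining the buffer costs order $1/b^2$ nats per slot. The total $b+\sqrt\ell/b^2$ is smallest at $b\asymp\ell^{1/6}$.

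The threshold decoder and the device of stopping at time zero come from [7]. Energy-independent pre-codebooks and the use of rotational symmetry in the converse appear in [1]. Buffer-dependent power control with a roughly inverse-square loss is familiar from [13], [14]. The last step of our converse uses the principle that the output of a good code resembles the capacity achieving output [15].

## II. Preliminaries

### A. Basic notation

Logarithms are natural, $[M]=\{1,\dots,M\}$, $x^k=(x_1,\dots,x_k)$, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The standard normal distribution function is $\Phi$. The letter $K$ denotes a finite constant which may change from line to line and depends only on the arrival distribution.

### B. Energy Harvesting AWGN channel

The channel is $Y_k=X_k+Z_k$, where the $Z_k$ are i.i.d. $\mathcal N(0,1)$. The arrivals $E_k\ge0$ are i.i.d. with mean $P>0$ and variance $\sigma_E^2\in[0,\infty)$. The buffer level is
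$$B_0=0,\qquad B_k=B_{k-1}+E_k-X_k^2 .$$
Put
$$C=\tfrac12\log(1+P),\qquad \lambda=\frac1{2(1+P)},$$
and note that $C>\lambda P$.

The information density with respect to the output law $\mathcal N(0,1+P)$ is
$$i(v,y)=C-\tfrac12(y-v)^2+\lambda y^2\ \le\ C+\frac{v^2}{2P}. \tag{1}$$
Expanding the squares gives
$$i(v,x+z)=C+\lambda(x^2-P)-\tfrac12(x-v)^2-\lambda P(z^2-1)+\big(v-(1-2\lambda)x\big)z. \tag{2}$$

### C. Variable-length codes

The message $J$ is uniform on $[M]$, and $U$ is randomness known to both terminals. The message, $U$, the arrivals and the noise are independent. An $(\ell,M,\varepsilon)$ *stop-feedback code* consists of:

1. encoders $X_k=f_k(U,J,E^k)$, $k\geq 1$, such that $B_k\ge0$ always;
2. a stopping time $\tau\ge0$ of the filtration $\sigma(U,Y^k)$, with $\mathbb E\tau\le\ell$;
3. a decision $\hat J$ based on $(U,Y^\tau)$, with $\Pr[\hat J\ne j\mid J=j]\le\varepsilon$ for every $j$.

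In a *full-feedback code*, $X_k$ may also depend on $Y^{k-1}$. The largest code sizes are denoted $M^*_{\rm sf}(\ell,\varepsilon)$ and $M^*_{\rm f}(\ell,\varepsilon)$.

Our converses apply to a larger class. In a *relaxed* code of either kind, the receiver also sees $E_k$ at time $k$, only the average error probability is constrained, and the only energy constraint is $B_\tau\ge0$ almost surely.

**Theorem 1.** *Fix $0<\varepsilon<1$. There are $c_1,c_2>0$, depending only on $\varepsilon$ and the arrival distribution, such that the following hold for all sufficiently large $\ell$.*

1. *(Achievable bound) If $\mathbb E[E_1^3]<\infty$, then*
$$\log M^*_{\rm sf}(\ell,\varepsilon)\ge\frac{C\ell}{1-\varepsilon}-c_1\ell^{1/6}.$$
2. *(Converse bound) Every relaxed $(\ell,M,\varepsilon)$ stop-feedback code satisfies*
$$\log M\le\frac{C\ell}{1-\varepsilon}-c_2\ell^{1/6}.$$

**Theorem 2.** *Fix $0<\varepsilon<1$ and suppose $\mathbb E[E_1^3]<\infty$. There is a constant $c_3$ such that, for all sufficiently large $\ell$,*
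$$\frac{C\ell}{1-\varepsilon}-c_3\log\ell\ \le\ \log M^*_{\rm f}(\ell,\varepsilon)\ \le\ \frac{C\ell+4}{1-\varepsilon}.$$

**Corollary 1.** *Fix $P>0$ and an average error probability $0<\varepsilon<1$. Consider the stop-feedback codes of [11], in which every codeword obeys $\sum_{i\le k}x_i^2\le kP$ at each permitted decoding time $k$. If the set of decoding times may be chosen freely, the largest code has $\log M=C\ell/(1-\varepsilon)-\Theta(\ell^{1/6})$.*

*Proof.* Take $E_k\equiv P$. Every such code is a relaxed code, and our codes meet the constraint at all times. The finite alphabet for $U$ required in [11] follows by applying Carathéodory's theorem to the pair (mean length, average error probability). ∎

The achievable bounds are proved in Sections III and IV, and the converse bounds in Sections V and VI.

## III. Achievability Bound with Stop Feedback

In this section and the next, $\mathbb E[E_1^3]<\infty$.

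### A. Encoder and decoder

Let $n$ be a large integer and $\gamma=Cn$. The common randomness gives each message $j$ an independent pre-codeword $V_1(j),V_2(j),\dots$ with i.i.d. $\mathcal N(0,P)$ entries. The decoder stops as soon as $\sum_{r\le k}i(V_r(j),Y_r)\ge\gamma$ for some $j$, and outputs such a $j$.

Fix the transmitted message and write $V_k$ for its pre-codeword. Let $\mathcal F_k=\sigma(V^k,E^k,Z^k)$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$. The encoder uses an $\mathcal F_{k-1}$-measurable parameter $m_k\geq1$, chosen later. With $a=(1+\mathbb E[E_1^2]+6P^2)/P$, it computes
$$u_k=\frac{B_{k-1}}{m_k}-\frac a{B_{k-1}+a}\ \ge-1$$
and sends
$$X_k=\operatorname{sign}(V_k)\sqrt{\min\{(1+u_k)V_k^2,\ B_{k-1}/2\}}. \tag{3}$$
The energy constraint always holds. The rule steers the buffer towards a level of order $\sqrt{m_k}$.

**Lemma 1.** *There is $m_*\ge\max\{1,P\}$, depending only on the arrival distribution, such that if $m=m_k\ge m_*$ and $B=B_{k-1}$, then*
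$$\mathbb E_{k-1}(X_k-V_k)^2\le K\left(\frac1{(B+a)^2}+\frac{B^2}{m^2}\right), \tag{4}$$
$$\mathbb E_{k-1}\log\frac{B_k+a}{B+a}\ge\frac1{(B+a)^2}-\frac Km, \tag{5}$$
$$\mathbb E_{k-1}B_k^p\le\Big(1-\frac Pm\Big)B^p+Km^{(p-2)/2},\qquad p=2,3. \tag{6}$$

*Proof.* See the Appendix. ∎

### B. Bounds on the decoding time

For the analysis, let the encoder run forever with $m_k\ge m_*$. Define
$$S_k=\sum_{r\le k}i(V_r,Y_r),\qquad \theta=\inf\{k:S_k\ge\gamma\}.$$
The decoder stops no later than $\theta$. By (2),
$$S_k=Ck-\lambda B_k-L_k+N_k. \tag{7}$$
Here $L_k=\frac12\sum_{r\le k}(X_r-V_r)^2$, and $N_k$ is the martingale
$$N_k=\sum_{r\le k}\big[\lambda(E_r-P)-\lambda P(Z_r^2-1)+\alpha_rZ_r\big],\qquad \alpha_r=V_r-(1-2\lambda)X_r.$$

Let $T=\theta\wedge n'$ for an arbitrary integer $n'\ge2n$. No constant below depends on $n'$.

By (1), $S_k-S_{k-1}\le\zeta_k:=C+V_k^2/(2P)$. Wald's identity gives
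$$\mathbb E e^{V_T^2/(4P)}\le\mathbb E\sum_{k\le T}e^{V_k^2/(4P)}=\sqrt2\,\mathbb ET,$$
so $\mathbb E\zeta_T\le K\log(2+\mathbb ET)$ by Jensen's inequality. Since $S_T\le\gamma+\zeta_T$, optional stopping in (7) yields
$$C\,\mathbb ET\le Cn+\lambda\mathbb EB_T+\mathbb EL_T+K\log(2+\mathbb ET). \tag{8}$$

Next, sum (5) over $k\le T$, and use Jensen's inequality and $\mathbb EB_T\le P\,\mathbb ET$. Substituting the result in (4) gives
$$\mathbb EL_T\le K\log(2+\mathbb ET)+K\,\mathbb E\sum_{k\le T}\left(\frac1{m_k}+\frac{B_{k-1}^2}{m_k^2}\right). \tag{9}$$

### C. Choice of the buffer schedule

With stop feedback we use the deterministic schedule
$$t_k=1+\frac{|k-n|}{\sqrt n},\qquad m_k=m_*+\frac P4\,n^{1/3}t_k^{4/3}.$$

**Lemma 2.** *With this schedule, $\mathbb E\theta\le n+Kn^{1/6}$ for large $n$.*

*Proof. Step 1: the cost of control.* The schedule satisfies $m_{k+1}\ge m_k-P/2$ and $\sum_{k\ge1}1/m_k\le Kn^{1/6}$. The first property implies
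$$m_{k+1}^{3/2}\ge m_k^{3/2}-\tfrac34P\sqrt{m_k}.$$
Induction using (6) with $p=3$ therefore gives
$$\mathbb EB_{k-1}^3\le Km_k^{3/2}\qquad(k\ge1), \tag{10}$$
where the constant is $4/P$ times that in (6). Hence $\mathbb EB_{k-1}^2\le Km_k$, and (9) becomes
$$\mathbb EL_T\le Kn^{1/6}+K\log(2+\mathbb ET). \tag{11}$$

*Step 2: an auxiliary stopping time.* Put $G_k=Ck+N_k\ge S_k$ and
$$\nu=\inf\{k:G_k\ge\gamma\}\wedge2n\ \le\ T.$$
We have $\alpha_k^2\le4(1+B_{k-1}/m_k)V_k^2$. By (10), the increments of $N_k$ have uniformly bounded third absolute moments. Burkholder's inequality then gives $\mathbb E(N^*)^3\le Kn^{3/2}$ for $N^*=\max_{k\le2n}|N_k|$.

If $\nu\le n$ then $G_\nu\ge Cn$, and if $\nu>n$ then $G_{\nu-1}<Cn$. In both cases $|\nu-n|\le1+N^*/C$, so
$$\mathbb E\,t_\nu^3\le K. \tag{12}$$
Using $(x-y)^+\le x^2/(4y)$ for $y>0$, we also get
$$C\,\mathbb E\nu=\mathbb EG_\nu\ge Cn-\mathbb E(-N_{2n}-Cn)^+\ge Cn-K. \tag{13}$$

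*Step 3: the energy left at time $\nu$.* Let $\mathcal V$ be generated by the entire sequences $V$ and $E$. All $B_k$ and $\alpha_k$ are $\mathcal V$-measurable. Maximizing over $Z_k$ shows that
$$G_k-G_{k-1}\le\eta_k:=C+\lambda E_k+\frac{\alpha_k^2}{4\lambda P}.$$

Given $\mathcal V$, rotate $Z^{k-1}$ so that its first coordinate lies along $(\alpha_1,\dots,\alpha_{k-1})$. This expresses $G_{k-1}$ as the sum of $-\lambda P\chi^2_{k-2}$ and an independent variable. For $k\ge4$ its conditional density is therefore at most $K/\sqrt k$. For $k<2n$, the event $\nu=k$ requires $\gamma-\eta_k\le G_{k-1}<\gamma$. Thus
$$\Pr[\nu=k\mid\mathcal V]\le K\eta_k/\sqrt k\qquad(1\le k<2n),$$
where the cases $k\le3$ hold because $\eta_k\ge C$.

The variables $B_{k-1},E_k,V_k$ are independent and $B_k\le B_{k-1}+E_k$. So (10) gives $\mathbb E[B_k^2\eta_k]\le Km_k$ and $\mathbb EB_k^2\le Km_k$. Since $m_kt_k^{-5/2}\le Kn^{1/3}t_k^{-7/6}$,
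$$\mathbb E\big[B_\nu^2t_\nu^{-5/2}\big]\le Kn^{1/3}\Big(1+\sum_{k<2n}k^{-1/2}t_k^{-7/6}\Big)\le Kn^{1/3}.$$
In the sum, the terms $k<n/2$ contribute $O(n^{1/2-7/12})$ and the others contribute $O(1)$. Cauchy–Schwarz and (12) now give $\mathbb EB_\nu\le Kn^{1/6}$.

*Step 4: conclusion.* We have $B_T\le B_\nu+\sum_{\nu<k\le T}E_k$. Wald's identity and (13) give
$$\mathbb EB_T\le Kn^{1/6}+P(\mathbb ET-n).$$
Inserting this and (11) in (8),
$$(C-\lambda P)(\mathbb ET-n)\le Kn^{1/6}+K\log(2+\mathbb ET).$$
Now $\log(2+\mathbb ET)\le\log(2+n)+(\mathbb ET-n)^+/(2+n)$. It follows that $\mathbb ET\le n+Kn^{1/6}$ for large $n$. Let $n'\to\infty$. ∎

### D. Lower bound derivation

A pre-codeword that was not transmitted is independent of the output, and $\mathbb Ee^{i(V_1,y)}=1$ for every $y$. The exponential of its accumulated metric is thus a martingale of mean one. By Ville's maximal inequality, the metric ever reaches $\gamma$ with probability at most $e^{-\gamma}$. With $M=\lfloor e^{Cn}/\ell\rfloor$, each message has error probability at most $1/\ell$.

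Finally, let the decoder stop at time zero with probability $\varepsilon-1/\ell$, using an independent coin included in $U$. The maximal error probability is then at most $\varepsilon$, and
$$\mathbb E\tau\le(1-\varepsilon+1/\ell)(n+Kn^{1/6}).$$
This is at most $\ell$ if $n=\lfloor\ell/(1-\varepsilon)-K'\ell^{1/6}\rfloor$ with $K'$ large enough. Part 1 of Theorem 1 follows. ∎

## IV. Achievability Bound with Full Feedback

The encoder now knows $S_{k-1}$. We keep (3) and choose
$$m_k=m_0+c(\gamma-S_{k-1})^+,$$
where $0<c\le1$ and $m_0\ge m_*$. Until these two parameters are fixed, $K$ does not depend on them.

Since $m_k-m_{k+1}\le c\zeta_k$ and $m_{k+1}\ge1$,
$$\frac1{m_{k+1}}\le\frac1{m_k}+\frac{c\,\zeta_k(1+\zeta_k)}{m_k^2}.$$
Combining this with (6) for $p=2$ and with $B_k\le B_{k-1}+E_k$,
$$\mathbb E_{k-1}\frac{B_k^2}{m_{k+1}}\le\frac{B_{k-1}^2}{m_k}-(P-cK)\frac{B_{k-1}^2}{m_k^2}+\frac K{m_k}.$$
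Fix $c$ with $cK\le P/2$, and write $h=\mathbb E\sum_{k\le T}1/m_k$. Summing over $k\le T$ and then using (9),
$$\mathbb E\frac{B_T^2}{m_{T+1}}+\frac P2\,\mathbb E\sum_{k\le T}\frac{B_{k-1}^2}{m_k^2}\le Kh,\qquad \mathbb EL_T\le Kh+K\log(2+\mathbb ET). \tag{14}$$

To bound $h$, note that for $k\le T$,
$$\log\frac{m_{k+1}}{m_k}\le\frac{m_{k+1}-m_k}{m_k}=\frac{-c(S_k-S_{k-1})+c(S_k-\gamma)^+}{m_k}.$$
The term $(S_k-\gamma)^+$ vanishes for $k<T$ and is at most $\zeta_T$ for $k=T$. By (2),
$$\mathbb E_{k-1}[S_k-S_{k-1}]\ge C-\lambda P-\mathbb E_{k-1}[L_k-L_{k-1}].$$
Summing, and using $m_{T+1}\ge1$, gives
$$c(C-\lambda P)h\le\log m_1+\frac c{m_0}\big(\mathbb EL_T+\mathbb E\zeta_T\big).$$
Substitute (14), and fix $m_0$ large enough to absorb the resulting multiple of $h$ into the left side. Then $h$, $\mathbb EL_T$ and $\mathbb E[B_T^2/m_{T+1}]$ are all at most $K\log(2+n+\mathbb ET)$.

Using $\mathbb EB_T\le P\,\mathbb ET$ in (8) now shows that $\mathbb E\theta\le Kn$. Since $m_{\theta+1}=m_0$, Fatou's lemma gives $\mathbb EB_\theta^2\le K\log n$. Let $n'\to\infty$ in (8), noting that $B_T$ is dominated by the integrable variable $\sum_{k\le\theta}E_k$. We obtain
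$$\mathbb E\theta\le n+K\log n.$$
Section III-D, with $\log\ell$ in place of $\ell^{1/6}$, gives the lower bound of Theorem 2. ∎

## V. General Converse Bounds

Consider a relaxed code of either kind. From here on, put
$$\gamma=\log M,\qquad \Delta=C\ell-(1-\varepsilon)\gamma,\qquad \mathcal C=\{\tau<\infty,\ \hat J=J\}.$$
By (2), the accumulated information density $A_k=\sum_{r\le k}i(X_r,Y_r)$ satisfies
$$A_k=Ck-\lambda B_k+N_k, \tag{15}$$
where now
$$N_k=\lambda\sum_{r\le k}\big[E_r-P-P(Z_r^2-1)+2X_rZ_r\big].$$

Since $B_\tau\ge0$, Wald's identity gives $\mathbb E\sum_{r\le\tau}X_r^2\le P\ell$. So $N_{k\wedge\tau}$ is an $L^2$-bounded martingale, and by Doob's inequality
$$\mathbb EN_\tau=0,\qquad \mathbb E\sup_kN_{k\wedge\tau}^2\le K\ell. \tag{16}$$

Let $\mathbb Q$ be the law under which $(U,J,E^\infty)$ is unchanged and the $Y_k$ are i.i.d. $\mathcal N(0,1+P)$, independent of it.

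**Lemma 3.** *For every real $x$ and every event $\mathcal B$ determined by the receiver's observations up to time $\tau$,*
$$\Pr[\mathcal C\cap\mathcal B\cap\{A_\tau\le\gamma+x\}]\le e^x\,\mathbb Q[\mathcal B]. \tag{17}$$
*Moreover,*
$$\mathbb E\big|A_\tau-\gamma\mathbf 1_{\mathcal C}\big|+\lambda\mathbb EB_\tau\le\Delta+4. \tag{18}$$

*Proof.* On $\sigma(U,J,E^k,Y^k)$, the true law has density $e^{A_k}$ with respect to $\mathbb Q$. Splitting according to the value of $\tau$ bounds the left side of (17) by $e^{\gamma+x}\mathbb Q[\mathcal C\cap\mathcal B]$. Under $\mathbb Q$ the message is independent of the receiver's observations, so $\mathbb Q[\mathcal C\cap\mathcal B]\le\mathbb Q[\mathcal B]/M$. This proves (17).

The same change of measure gives $\Pr[A_\tau\le-x]\le e^{-x}$. Hence $D=A_\tau-\gamma\mathbf 1_{\mathcal C}$ satisfies $\Pr[D\le-x]\le2e^{-x}$, and so $\mathbb E|D|\le\mathbb ED+4$. By (15) and (16), $\mathbb ED\le\Delta-\lambda\mathbb EB_\tau$. ∎

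In particular $\Delta\ge-4$, which is the upper bound of Theorem 2.

## VI. Converse Bound with Stop Feedback

Suppose part 2 of Theorem 1 is false. Then there is a sequence of relaxed stop-feedback codes with $\ell\to\infty$ and $\Delta=o(\ell^{1/6})$. All limits below are along this sequence. Put
$$n=\gamma/C\sim\ell/(1-\varepsilon),\qquad b=n^{1/6}.$$
By (18) and Markov's inequality, there is $\delta_n\to0$ such that
$$\mathcal E_1=\{|A_\tau-\gamma\mathbf 1_{\mathcal C}|\le\delta_nb,\ \ 0\le B_\tau\le b\}$$
has probability tending to one. By (16), there is a constant $K_0$ such that
$$\mathcal E_2=\{\sup_k|N_{k\wedge\tau}|\le K_0\sqrt n\}$$
has probability at least $1-(1-\varepsilon)/2$.

We first show that a small buffer at the stopping time forces a small buffer during most of a window of $\sqrt n$ slots. We then show that this is detectable at the output.

### A. Shifting the stopping level

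Call a time $s$ *low* if $0\le B_s\le b$. Call $y\ge0$ *covered* if some low time $s\ge2n/3$ has $|A_s-(\gamma-y)|\le b$.

**Lemma 4.** *For every fixed $L>0$,*
$$\sup_{0\le y\le L\sqrt n}\Pr[\tau>n/3,\ y\text{ is not covered}]\to0 .$$

*Proof.* By (15), (16) and $\Pr[\mathcal E_1]\to1$, we have $\tau/n-\mathbf 1_{\mathcal C}\to0$ in probability. So, outside an event of vanishing probability, $\tau>n/3$ implies that $s=\tau$ covers $y=0$.

Let $I$ be the set of integers in $(n/3,2n/3]$, and let $d=|I|-1$. With stop feedback the inputs are functions of $(U,J,E^\infty)$. Split $(Z_r)_{r\in I}$ into its component along $(X_r)_{r\in I}$ and the orthogonal part, using a fixed direction if the input vector is zero. Let $\chi$ be the squared norm of the orthogonal part.

Let $\mathcal G$ be generated by $(U,J,E^\infty)$, the parallel component, and the noise outside $I$. Then $\chi\sim\chi^2_d$ is independent of $\mathcal G$. For $s\ge2n/3$ we can write $A_s=\tilde A_s-\lambda P\chi$, where $\tilde A_s$ is $\mathcal G$-measurable.

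For real $x$, let $F(x)\in\mathcal G$ be the event that $\tau>n/3$ and no low $s\ge2n/3$ has $|\tilde A_s-\lambda Px-\gamma|\le b$. We have shown that $\Pr[F(\chi)]\to0$. The event in the lemma is $F(\chi-h)$, where $0\le h=y/(\lambda P)\le L'\sqrt d$ for a constant $L'$.

Let $f$ be the density of $\chi$, and fix $t>L'$. For large $d$ and $x\ge d-t\sqrt d$,
$$\frac{f(x+h)}{f(x)}=\Big(1+\frac hx\Big)^{d/2-1}e^{-h/2}\le\exp\frac{h(d-x)}{2x}\le e^{L't}.$$
Chebyshev's inequality handles the remaining values of $x$, so
$$\Pr[F(\chi-h)]=\int\Pr[F(x)]f(x+h)\,dx\le e^{L't}\Pr[F(\chi)]+\frac2{(t-L')^2}.$$
Let $n\to\infty$ and then $t\to\infty$. ∎

### B. From levels to times

Let $k_1=\lfloor n-(K_0+1)\sqrt n/C\rfloor$, $k_0=k_1-\lfloor\sqrt n\rfloor$ and $\mathcal W=\{k_0,\dots,k_1\}$.

**Lemma 5.** *There are a constant $K_1$ and events $\mathcal E\subset\mathcal C\cap\mathcal E_1$ with $\Pr[\mathcal E]\ge(1-\varepsilon)/2-o(1)$, on which $\tau>k_1$ and $|B_k|\le K_1b$ for all but $o(\sqrt n)$ times $k\in\mathcal W$.*

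*Proof.* We first show that $A_k$ increases at a linear rate for any input. For every $x$, a Gaussian integral gives
$$\mathbb Ee^{-i(x,x+Z_1)/2}=\frac{e^{-C/2}}{\sqrt{1-\lambda P}}\exp\Big(-\frac{\lambda x^2}2+\frac{\lambda^2x^2}{2(1-\lambda P)}\Big)\le e^{-\rho/2},$$
where $\rho=\log\frac{2+P}{2\sqrt{1+P}}>0$. By Ville's inequality and a union bound, the event
$$\mathcal E_3=\{A_{s'}-A_s\ge\rho(s'-s)-b\ \text{ for all } s\le2n,\ s'\ge s\}$$
has probability at least $1-(2n+1)e^{-b/2}$.

Set $L=2(2K_0+C+2)$, and consider the levels $y_j=4bj\le L\sqrt n$, $j\geq0$. By Lemma 4 and Markov's inequality, there is an event $\mathcal E_4$ of probability $1-o(1)$ on which either $\tau\le n/3$ or only $o(\sqrt n/b)$ of these levels are uncovered.

Work on $\mathcal C\cap\mathcal E_1\cap\dots\cap\mathcal E_4$ with $n$ large. By (15), each low time $s\le\tau$ satisfies
$$|A_s-Cs|\le K_0\sqrt n+b. \tag{19}$$
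Taking $s=\tau$ gives $n/3<k_1<\tau\le2n$.

For each covered level $y_j$ choose a covering time $s_j$, with $s_0=\tau$. If $j<j'$ are both covered, then
$$2b\le A_{s_j}-A_{s_{j'}}\le4b(j'-j)+2b .$$
With $j=0$, the event $\mathcal E_3$ forces $s_{j'}<\tau$. So $\mathcal E_3$ applies to all such pairs, and
$$0<s_j-s_{j'}\le7b(j'-j)/\rho. \tag{20}$$

The largest covered level $y_j$ is at least $L\sqrt n/2$. By (19), its covering time is at most $n-\big((K_0+C+2)\sqrt n-2b\big)/C<k_0$. Hence $\mathcal W$ lies in the union of the intervals $[s_{j'},s_j]$ over consecutive covered indices $j<j'$.

If $j'-j\ge2$, then $j'-j$ is at most twice the number of uncovered indices between them. By (20), these intervals contain $o(\sqrt n)$ times in total.

Every other $k\in\mathcal W$ has a low time on each side within distance $w=\lceil7b/\rho\rceil$. The buffer rises by at most $E_r$ in slot $r$. The earlier low time therefore bounds $B_k$ from above, and the later one bounds it from below:
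$$|B_k|\le b+\sum_{k-w<r\le k+w}E_r .$$
This sum exceeds $3Pw$ with probability $o(1)$, uniformly in $k$. By Markov's inequality, outside an event of probability $o(1)$ this happens for only $o(\sqrt n)$ times in $\mathcal W$. Remove that event and take $K_1=1+24P/\rho$. ∎

### C. A test on the output energy

Let $m=\lceil\kappa b^2\rceil$, with a constant $\kappa$ to be chosen, and define
$$H_k=\frac1{\sqrt m}\sum_{k<r\le k+m}(Y_r^2-1-E_r).$$
Under $\mathbb Q$, the central limit theorem gives
$$\mathbb Q[|H_k|\le1]\to2\Phi\Bigg(\frac1{\sqrt{2(1+P)^2+\sigma_E^2}}\Bigg)-1. \tag{21}$$

Call $k$ *tight* if
$$|B_k|\le K_1b,\qquad |B_{k+m}|\le K_1b,\qquad\Big|\sum_{k<r\le k+m}E_r-mP\Big|\le m^{3/4}.$$
Tightness is determined by $\mathcal H=\sigma(U,J,E^\infty)$. Under the true law,
$$H_k=\frac{B_k-B_{k+m}}{\sqrt m}+\frac1{\sqrt m}\sum_{k<r\le k+m}(Z_r^2-1+2X_rZ_r).$$

For tight $k$, the first term has modulus at most $2K_1/\sqrt\kappa$. Also $\bar P=m^{-1}\sum_{k<r\le k+m}X_r^2$ tends to $P$, uniformly over tight $k$. Given $\mathcal H$, rotational symmetry shows that the second term has the law of
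$$m^{-1/2}\sum_{r\le m}(Z_r^2-1)+2\sqrt{\bar P}\,Z_1,$$
which converges to $\mathcal N(0,2+4P)$. Thus, uniformly over tight $k$,
$$\Pr[|H_k|\le1\mid\mathcal H]\ge2\Phi\Big(\frac{1-2K_1/\sqrt\kappa}{\sqrt{2+4P}}\Big)-1-o(1). \tag{22}$$

Since $2+4P<2(1+P)^2$, we can fix $\kappa$, $p$ and $\eta>0$ so that, for large $n$, the probability in (21) is at most $p-\eta$ and that in (22) is at least $p+2\eta$.

Let $R=\lfloor\sqrt n/m\rfloor-1\sim b/\kappa$, and form the disjoint grids
$$\Gamma_g=\{k_0+g+jm:\ 0\le j<R\},\qquad 0\le g<m.$$
Each grid point $k$ has $k,k+m\in\mathcal W$. Let $\mathcal B$ be the event that $\tau>k_1$ and some grid has at least $pR$ points with $|H_k|\le1$. The receiver of a relaxed code can determine $\mathcal B$ by time $\tau$. Hoeffding's inequality gives
$$\mathbb Q[\mathcal B]\le m\,e^{-2\eta^2R}. \tag{23}$$

Under the true law, the third condition for tightness fails with probability $O(m^{-1/2})$ for each $k$. Combine this with Markov's inequality and Lemma 5. On $\mathcal E$, outside an event of probability $o(1)$, only $o(\sqrt n)=o(mR)$ grid points are not tight. The grid with the most tight points then has $(1-o(1))R$ of them.

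That grid is $\mathcal H$-measurable, and its variables $H_k$ are independent given $\mathcal H$. By (22) and Chebyshev's inequality, with probability $1-o(1)$ it has at least
$$(p+2\eta)\cdot(\text{number of its tight points})-\eta R$$
points with $|H_k|\le1$. Therefore $\Pr[\mathcal E\cap\mathcal B]\ge(1-\varepsilon)/2-o(1)$.

On the other hand, $\mathcal E\subset\mathcal C\cap\{A_\tau\le\gamma+\delta_nb\}$. So (17) and (23) give
$$\Pr[\mathcal E\cap\mathcal B]\le m\exp(\delta_nb-2\eta^2R)\to0 .$$
This contradiction proves part 2 of Theorem 1. ∎

## VII. Discussion of Results and Conclusion

For i.i.d. arrivals with a finite third moment and fixed $\varepsilon$, the infinite-buffer EH-AWGN channel has a backoff of order $\ell^{1/6}$ with stop feedback, and at most of order $\log\ell$ with full feedback. The $\ell^{1/6}$ term is present even when $\sigma_E^2=0$, and it remains when the receiver sees the arrivals. Its cause is a hard energy budget that must be met at a time the encoder cannot predict.

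We have determined the order of this term but not its coefficient, since $c_1$ and $c_2$ do not match. We have also not treated discrete channels. Our encoder relies on the fact that a small change of amplitude costs only its square in the decoding metric, and a finite alphabet would need a different way to steer the buffer.

## Appendix: Proof of Lemma 1

Write $\mathbb E$ for $\mathbb E_{k-1}$, and put
$$u=u_k,\qquad \xi=(1+u)V_k^2,\qquad \omega=(\xi-B/2)^+,\qquad \delta=E_k-X_k^2.$$
Then $X_k^2=\xi-\omega$ and $B_k=B+\delta$. Since $0\le1+u\le1+B/m$, we have $\mathbb E\xi^2\le6P^2(1+B^2/m^2)$. Hence
$$\mathbb E\delta=-Pu+\mathbb E\omega,\qquad \mathbb E\delta^2\le\mathbb E[E_k^2]+6P^2(1+B^2/m^2). \tag{24}$$

*Proof of (4).* We have $|\sqrt{1+u}-1|\le|u|$ and $(\sqrt\xi-|X_k|)^2\le\omega$. Thus
$$(X_k-V_k)^2\le2u^2V_k^2+2\omega,\qquad u^2\le\frac{2B^2}{m^2}+\frac{2a^2}{(B+a)^2}.$$
If $B\le1$, then $\mathbb E\omega\le2P$. If $B>1$, then $\omega\le4\xi^3/B^2$, so $\mathbb E\omega\le K(B^{-2}+B/m^3)$. Both cases give (4).

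*Proof of (5).* The inequality $\log(1+x)\ge x-x^2$ holds for $x\ge-1/2$, and $\delta/(B+a)\ge-1/2$. By (24), the left side of (5) is at least
$$\frac{Pa-\mathbb E[E_k^2]-6P^2}{(B+a)^2}-\frac Pm-\frac{6P^2}{m^2}.$$
The first numerator equals one by the choice of $a$.

*Proof of (6).* From $B\omega\le\xi^2/2$ and (24),
$$B\,\mathbb E\delta\le-\frac{PB^2}m+K\Big(1+\frac{B^2}{m^2}\Big).$$
Expanding $(B+\delta)^p$ and using $\delta^3\le E_k^3$ gives
$$\mathbb EB_k^2\le B^2-\frac{2PB^2}m+K\Big(1+\frac{B^2}{m^2}\Big),$$
$$\mathbb EB_k^3\le B^3-\frac{3PB^3}m+K\Big(1+B+\frac{B^3}{m^2}\Big).$$
Choose $m_*\geq\max\{1,P\}$ so that $K/m_*\le P$. This settles $p=2$. For $p=3$, use in addition $KB\le PB^3/m+K\sqrt{Km/P}$. ∎

## References

[1] K. G. Shenoy and V. Sharma, "Finite blocklength analysis of energy harvesting channels," arXiv:1612.06844.

[2] O. Ozel and S. Ulukus, "Achieving AWGN capacity under stochastic energy harvesting," *IEEE Trans. Inf. Theory*, 2012.

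[3] R. Rajesh, V. Sharma and P. Viswanath, "Capacity of Gaussian channels with energy harvesting and processing cost," *IEEE Trans. Inf. Theory*, 2014.

[4] S. L. Fong, V. Y. F. Tan and J. Yang, "Non-asymptotic achievable rates for energy-harvesting channels using save-and-transmit," arXiv:1507.02444.

[5] S. L. Fong, V. Y. F. Tan and A. Özgür, "On achievable rates of AWGN energy-harvesting channels with block energy arrival and non-vanishing error probabilities," arXiv:1701.02088.

[6] S. L. Fong, J. Yang and A. Yener, "Non-asymptotic achievable rates for Gaussian energy-harvesting channels: Save-and-transmit and best-effort," arXiv:1805.02829.

[7] Y. Polyanskiy, H. V. Poor and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, 2011.

[8] L. V. Truong and V. Y. F. Tan, "On Gaussian MACs with variable-length feedback and non-vanishing error probabilities," arXiv:1609.00594.

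[9] R. C. Yavas and V. Y. F. Tan, "Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities," arXiv:2401.16726.

[10] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368.

[11] R. C. Yavas, V. Kostina and M. Effros, "Variable-length feedback codes with several decoding times for the Gaussian channel," arXiv:2103.09373v1.

[12] K. F. Trillingsgaard, W. Yang, G. Durisi and P. Popovski, "Common-message broadcast channels with feedback in the nonasymptotic regime: Stop feedback," arXiv:1607.03519.

[13] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[14] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, 2013.

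[15] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, 2014.
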